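# Mesh Adaptive Direct Search under Exact Unit-Norm Constraints, and the Largest Empty Cap on an Integer Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesh adaptive direct search (MADS) is considered unsuitable for unit-norm constraints imposed through its extreme barrier, because the feasible set has no interior. We ask whether it really fails when every feasible point of the poll frame is tried. On the $n\times n$ matrices with unit-norm columns, $n\ge2$, with the mesh refined by a power of two, we obtain an exact answer. A Clarke stationary limit point is guaranteed for all Lipschitz objectives if and only if $n\ge5$ and the ratio of the poll size to the square root of the mesh size is unbounded. For $n\ge5$, any constant ratio above $4$ suffices on a single sphere, and also for the range-based contrast of independent component analysis. The proofs rest on a sharp theorem on sums of squares. For $n\ge5$, $\varepsilon>0$ and every large integer $N$, each cap of height $1+\varepsilon$ on the sphere $x_1^2+\dots+x_n^2=N$ contains an integer point, and the constant $1$ cannot be lowered. This removes the factor $N^{\varepsilon}$ from Sardari's bound on the covering radius of these points and gives the best constant.

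**Keywords:** Clarke stationary point, covering radius, extreme barrier, range-based contrast, sums of squares

## 1 Introduction

Range-based independent component analysis (ICA) minimizes a nonsmooth contrast over matrices with unit-norm columns (Pham, 2000; Vrins et al., 2007). A natural optimizer for nonsmooth functions is MADS (Audet and Dennis, 2006). It samples a mesh of size $\alpha^m$ within a distance $\alpha^p$ of the current iterate, and its extreme barrier discards the infeasible samples. Its convergence theory needs a nonempty hypertangent cone, which a sphere lacks. Selvan et al. (2013) therefore set the original method aside and designed a spherical variant, SMADS, whose mesh lies on a circumscribed cube. Other treatments of equality constraints in MADS rely on a reformulation (Audet et al., 2015) or a penalty (Audet et al., 2026).

An empty hypertangent cone shows that the existing proof does not apply, but it leaves open what the algorithm does, since some mesh points lie exactly on the sphere. *Are there enough of them for the unmodified MADS to converge?*

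This is an arithmetic question. After dilation by $1/\alpha^m$, the feasible mesh points are the integer solutions of $x_1^2+\dots+x_n^2=N$ with $N=(\alpha^m)^{-2}$. The customary poll size, a constant multiple of $\sqrt{\alpha^m}$, becomes a constant multiple of $N^{1/4}$.

Existing results stop just short of this scale. The closest is due to Sardari (2019, Cor. 1.9 and Th. 1.8). For $n\ge5$ and large $N$, he proved that every cap of radius $N^{1/4+\varepsilon}$ contains an integer point, and that some caps of radius of order $N^{1/4}$ contain none. Burrin and Gröbner (2025, §1.1) give a recent account. Earlier work at or near this scale concerns the diagonal direction (Auluck and Chowla, 1937; Daemen, 2010). For $n=4$, the optimal exponent has been obtained conditionally (Browning et al., 2019). To analyze MADS at its customary poll size, we must remove the factor $N^\varepsilon$ uniformly over the sphere. We must also control the direction in which a point is found.

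Our contributions are the following.

(i) For every $n\ge5$, the covering radius of the integer points, divided by $N^{1/4}$, has upper limit exactly $\sqrt2$. Moreover, every great-circle arc of length $L_nN^{1/4}$ passes within $o(N^{1/4})$ of an integer point of the sphere, where $L_5=4$ and $L_n=2\sqrt2$ for $n\ge6$. These lengths are optimal.

(ii) Suppose that polling is complete and the mesh is refined by a power of two. On matrices with unit-norm columns, MADS then has a Clarke stationary limit point for all Lipschitz objectives exactly when $n\ge5$ and $\alpha^p/\sqrt{\alpha^m}$ is unbounded.

(iii) For $n\ge5$ and complete polling, a constant ratio $\alpha^p/\sqrt{\alpha^m}>L_n$ suffices on one sphere and for the range-based contrast.

Like Sardari, we use the delta method of Duke et al. (1993) in the form given by Heath-Brown (1996). Our lower bounds come from the repulsion of integer points by rational directions, as in Sardari (2019, §2). Two further ingredients are needed. Near an axis spanned by a short integer vector, we count on a single lattice hyperplane. Away from such axes, the geometry of numbers yields a power saving when $n\ge6$. For $n=5$ no power is left, and we save a power of a logarithm by averaging Salié sums along lattice lines. This last step adapts a sieve argument of Hooley (1964), developed by Fouvry and Michel (2003) and Kowalski and Soundararajan (2021).

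Section 2 fixes notation and Section 3 states the algorithm. Section 4 proves (i), Section 5 derives the convergence results, and Section 6 treats the ICA contrast. Section 7 records what remains open.

## 2 Notation and Definitions

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean (or Frobenius) norm. The feasible set $\Omega$ is either the unit sphere $S^{n-1}$ or the set $\mathcal{OB}(n)$ of $n\times n$ matrices with unit-norm columns. The integer lattice of the ambient space is $\mathcal Z$. The map $\Pi$ normalizes each column, and a function $f$ on $\Omega$ is extended to a neighborhood as $f\circ\Pi$.

**Definition 1 (Clarke stationary point).** A point $\hat x\in\Omega$ near which $f$ is Lipschitz is *Clarke stationary* if, for every $v$ tangent to $\Omega$ at $\hat x$,
$$f^\circ(\hat x;v):=\limsup_{x\to\hat x,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}\ge0 .$$

For a positive integer $N$, put
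$$R=N^{1/2},\qquad B=N^{1/4},\qquad \mathbb S_N=\{x\in\mathbb R^n:|x|^2=N\}.$$
The *covering radius* $\operatorname{cov}_n(N)$ is the largest distance from a point of $\mathbb S_N$ to $\mathbb S_N\cap\mathbb Z^n$. We set $L_5=4$ and $L_n=2\sqrt2$ for $n\ge6$.

We write $\mathrm e(x)=\exp(2\pi ix)$ and $\langle\beta\rangle=1+|\beta|$. A starred sum runs over reduced residues, and a bar over a residue denotes its inverse. Constants implied by $\ll$, $\asymp$ and $O$ depend only on $n$, on a fixed $\varepsilon\in(0,1)$, and on any exponent declared arbitrary. The exponent $A$ is arbitrarily large.

## 3 Barrier MADS on the Sphere

Fix an integer $\tau\ge2$ and positive numbers $\kappa_\ell$. At *level* $\ell\ge0$, the mesh and poll sizes are
$$\alpha^m=\tau^{-\ell},\qquad \alpha^p=\kappa_\ell\sqrt{\alpha^m}.$$
As usual, we require $\alpha^m\le\alpha^p$, and $\alpha^p\to0$ as $\ell\to\infty$. Audet and Dennis (2006, §4) take $\tau=4$, with $\kappa_\ell$ equal to either $1$ or the number of variables.

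**Definition 2 (complete frame).** The *frame* of $x$ at level $\ell$ is $\{y\in x+\alpha^m\mathcal Z:\|y-x\|_\infty\le\alpha^p\}$.

**Algorithm 1: Barrier MADS with complete polling**

1. Choose $\ell_0\ge0$ and $x_0\in\Omega\cap\tau^{-\ell_0}\mathcal Z$ with $f(x_0)<\infty$. Repeat steps 2–4 for $k=0,1,\dots$, giving the value $+\infty$ to trial points outside $\Omega$.
2. *Search (optional).* Try finitely many points of the finest mesh $\tau^{-\ell}\mathcal Z$ used so far.
3. *Poll.* Unless the search improved on $x_k$, try the points of the frame of $x_k$ at level $\ell_k$ until one improves on $x_k$ or none is left.
4. If an improving point was found, call it $x_{k+1}$ and choose $0\le\ell_{k+1}\le\ell_k$. Otherwise the iteration fails, $x_{k+1}=x_k$, and $\ell_{k+1}=\ell_k+1$.

No point is ever projected or rescaled.

**Definition 3 (convergence).** For given $\tau$ and $(\kappa_\ell)$, Algorithm 1 is *convergent on* $\Omega$ if, for every Lipschitz $f:\Omega\to\mathbb R$, every run has a Clarke stationary limit point.

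**Proposition 1.** *Every level $\ell\ge\ell_0$ has a failed iteration. The iterate $x^{[\ell]}$ at the first such iteration belongs to $\Omega\cap\tau^{-\ell}\mathcal Z$.*

*Proof.* If the levels were bounded, the iterates would lie in a finite set. There would then be finitely many successes, and the levels would tend to infinity, a contradiction. A level above $\ell$ can be reached only after a failure at level $\ell$. Up to the first such failure, all trial points lie in $\tau^{-\ell}\mathcal Z$. ∎

The frame of $x^{[\ell]}$ thus contains every point of $\Omega\cap\tau^{-\ell}\mathcal Z$ within distance $\alpha^p$ of it. We now locate these points.

## 4 Denseness of Mesh Points on the Sphere

**Theorem 2.** *Let $n\ge5$.*

(i) *For every $\varepsilon>0$ and all $N\ge N_0(n,\varepsilon)$, every great-circle arc of length $L_nN^{1/4}$ on $\mathbb S_N$ passes within $\varepsilon N^{1/4}$ of a point of $\mathbb S_N\cap\mathbb Z^n$. This is false with any smaller constant in place of $L_n$.*

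(ii) $\displaystyle\limsup_{N\to\infty}N^{-1/4}\operatorname{cov}_n(N)=\sqrt2$.

In this section $n\ge5$, $N$ is large, and $\delta=1/(10n)$.

### 4.1 A Counting Formula

Let $z\in\mathbb S_N$. We count integer points near $z$ in one of two settings.

- *Whole lattice.* Here $\Lambda=\mathbb Z^n$, $x_*=0$, $D=1$ and $N'=N$.
- *Hyperplane.* Here $b\in\mathbb Z^n$ is primitive, $|b|\le B^\delta$, and $j=b\cdot z$ is an integer. We take $\Lambda=\mathbb Z^n\cap b^\perp$, an integer point $x_*$ with $b\cdot x_*=j$, $D=|b|^2$ and $N'=DN-j^2$.

In both settings $\Lambda$ has rank $d\ge4$ and Gram determinant $D$. Hence $D|c|^2\in\mathbb Z$ for all $c$ in the dual lattice $\Lambda^*$. Write the projection of $z$ on $\operatorname{span}\Lambda$ as $MBu$ with $|u|=1$, and assume $M\ge\varepsilon$. Then $N'=DM^2B^2>0$. For the whole lattice, $M=B$.

Put $F(y)=|x_*+y|^2-N$. Let $w\ge0$ be a fixed smooth radial function on $\operatorname{span}\Lambda$, equal to $1$ for $|t|\le\varepsilon/2$ and to $0$ for $|t|\ge\varepsilon$. There is an integer point of $\mathbb S_N$ within $\varepsilon B$ of $z$ as soon as
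$$\Sigma:=\sum_{y\in\Lambda,\ F(y)=0}w\Big(\frac{x_*+y-z}{B}\Big)>0 .$$

We use the delta method in the following form. For every integer $m$,
$$\mathbf 1_{m=0}=B^{-2}\sum_{q\le B}\ \sum_{a\bmod q}^{*}\int_{\mathbb R}P_q(\beta)\,\mathrm e\Big(\frac{am}{q}+\frac{\beta m}{B^2}\Big)d\beta,$$
where
$$P_q(\beta)\ll(1+q\langle\beta\rangle/B)^{-A},\qquad P_q(\beta)=1+O(q\langle\beta\rangle/B).\tag{1}$$
To obtain it, multiply the identity in Heath-Brown (1996, Th. 1) by a smooth cutoff in $m/B^2$, supported in $[-\frac12,\frac12]$ and equal to $1$ at $0$, and apply Fourier inversion. The bounds (1) follow from Lemmas 5 and 9 of that paper; see also Sardari (2019, Lemmas 3.2–3.4).

If $x_*+y=z+Bt$, then $F(y)=B^2(|t|^2+2Mu\cdot t)$. Poisson summation over the classes of $\Lambda/q\Lambda$ therefore gives
$$\Sigma=\frac{B^{d-2}}{\sqrt D}\sum_{q\le B}\sum_{c\in\Lambda^*}\mathrm e\Big(\frac{c\cdot(x_*-z)}{q}\Big)S_q(c)I_q(c),\tag{2}$$
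where
$$S_q(c)=q^{-d}\sum_{a\bmod q}^{*}\ \sum_{y\in\Lambda/q\Lambda}\mathrm e\Big(\frac{aF(y)+c\cdot y}{q}\Big),$$
$$I_q(c)=\int P_q(\beta)\,\Phi\Big(\beta,\,2\beta Mu-\frac{Bc}{q}\Big)d\beta,\qquad \Phi(\beta,\eta)=\int w(t)\,\mathrm e(\beta|t|^2+\eta\cdot t)\,dt .$$
Below, a "contribution" always refers to the double sum in (2).

**The integrals.** We have
$$\Phi(\beta,\eta)\ll\langle\beta\rangle^{-d/2}\big(1+|\eta|/\langle\beta\rangle\big)^{-A}.\tag{3}$$
For $|\beta|\le1$, this follows by integration by parts. For $|\beta|>1$, Parseval's formula shows that $|2\beta|^{d/2}|\Phi|$ is the modulus of the Fourier transform, at $\eta/2\beta$, of $\zeta\mapsto\hat w(\zeta)\mathrm e(-|\zeta|^2/4\beta)$. These functions form a bounded family in the Schwartz space.

**The exponential sums.** Put $t_q(c)=q^{(d-1)/2}|S_q(c)|$ and $T_q=\max_ct_q(c)$. For coprime $q,q'$, the Chinese remainder theorem gives
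$$S_{qq'}(c)=S_q(\overline{q'}c)\,S_{q'}(\overline qc).\tag{4}$$
Squaring and differencing bounds the inner sum of $S_q(c)$ by $(2^dDq^d)^{1/2}$. Thus, for all $q$,
$$T_q\le(2^dDq)^{1/2}.\tag{5}$$
We also have $D^2F(y)=|Dy+y_*|^2-DN'$, where $y_*\in\Lambda$ is $D$ times the projection of $x_*$ on $\operatorname{span}\Lambda$. For $(q,2D)=1$, completing the square and evaluating the Gauss sum gives
$$t_q(c)=q^{-1/2}\Big|\sum_{a\bmod q}^{*}\Big(\frac aq\Big)^{d}\mathrm e\Big(\frac{aN'+\overline{4aD^2}\,(D|c|^2)}{q}\Big)\Big|.\tag{6}$$
This is a normalized Kloosterman or Salié sum. By the bounds of Weil and Salié (Iwaniec and Kowalski, 2004, Chs. 11–12), $T_q$ is at most the number of divisors of $q$ when $(q,2DN')=1$.

For general $q$, apply (5) to the largest divisor $g$ of $q$ composed of primes dividing $2DN'$. The sum of $g^{-1/2}$ over all integers composed of these primes is $B^{o(1)}$. Hence, for arbitrary $\sigma>0$ and all $Y\ge1$,
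$$\sum_{q\le Y}T_q\ll\sqrt D\,Y(BY)^{\sigma}.\tag{7}$$
In particular, the singular series $\mathfrak S=\sum_qS_q(0)$ converges absolutely. It is the product of the local densities
$$\sigma_p=\lim_{a\to\infty}p^{-a(d-1)}\#\{y\in\Lambda/p^a\Lambda:\ p^a\mid F(y)\}.$$

**Lemma 3.** *The terms with $c=0$ contribute $\mathfrak J\,(\mathfrak S+O(\sqrt DB^{-1/3}))$, where $\mathfrak J\asymp1/M$.*

*Proof.* Let $\mathfrak J=\int\Phi(\beta,2\beta Mu)\,d\beta$. By Fourier inversion, $\mathfrak J$ is $1/(2M)$ times the surface integral of $w$ over the sphere $|t+Mu|=M$. Since $M\ge\varepsilon$, we get $\mathfrak J\asymp1/M$.

By (1), $|P_q(\beta)-1|\ll(q\langle\beta\rangle/B)^{1/2}$. By (3) and $d\ge4$,
$$\int\langle\beta\rangle^{1/2}|\Phi(\beta,2\beta Mu)|\,d\beta\ll1/M .$$
So $I_q(0)=\mathfrak J(1+O((q/B)^{1/2}))$. Since $|S_q(0)|\le T_qq^{-3/2}$, the bound (7) controls both these errors and the terms of $\mathfrak S$ with $q>B$. ∎

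### 4.2 Points Near a Rational Axis

Some hyperplanes carry few solutions, for a reason visible modulo powers of $2$. We first select the good ones.

**Definition 4 (admissible value).** Let $b\in\mathbb Z^n$ be primitive. An integer $j$ is *admissible* if some $x_*\in\mathbb Z^n$ satisfies $b\cdot x_*=j$, $|x_*|^2\equiv N\pmod 8$, and $x_*\not\equiv0,b\pmod 2$.

**Lemma 4.** *Every closed interval of length $2$ contains an admissible integer. So does every closed interval of length $|b|$, unless $n=5$ and $|b|=1$.*

*Proof.* Let $U\ne\emptyset$ be the set of indices $i$ with $b_i$ odd. Call $V\subset\{1,\dots,n\}$ *usable* if $\#V\equiv N\pmod4$ and neither $V$ nor $V^c$ is equal to $\emptyset$ or $U$. We claim that every $j\equiv\#(V\cap U)\pmod2$ is then admissible. For $x=\mathbf 1_V+2y$,
$$|x|^2\equiv\#V+4\sum_{i\in V^c}y_i\pmod 8,\qquad b\cdot x\equiv b\cdot\mathbf 1_V+2\sum_{i\in U}y_i\pmod4 .$$
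The sets $V^c$ and $U$ are distinct and nonempty, so the parities of the two sums can be chosen independently. We can thus arrange $|x|^2\equiv N\pmod8$ and $b\cdot x\equiv j\pmod4$. Adding a suitable vector of $4\mathbb Z^n$ gives $b\cdot x=j$ and proves the claim.

Let $r\in\{1,2,3,4\}$ be congruent to $N$ modulo $4$. There are at least five sets of size $r$, and at most two of them are unusable. So a whole parity class is admissible. This proves the first assertion, and the second when $|b|\ge2$.

If $|b|<2$, then $\#U=|b|^2\le3$, and we show that both parities occur. Suppose that $\#U\in\{2,3\}$. Both $U$ and $U^c$ have at least two elements, and the larger has at least three. Choose the numbers of elements of $V$ in the larger set and in the other set as follows:

- $(1,0)$ or $(0,1)$ if $r=1$;
- $(2,0)$ or $(1,1)$ if $r=2$;
- $(2,1)$ or $(1,2)$ if $r=3$;
- $(3,1)$ or $(2,2)$ if $r=4$.

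All these sets are usable, and each pair gives both parities. Finally, suppose that $\#U=1$ and $n\ge6$. Take either $V\subset U^c$ of size $r$, or $V\supset U$ with size in $\{2,\dots,5\}$ congruent to $N$ modulo $4$. ∎

**Proposition 5.** *Let $b$ be primitive with $|b|\le B^\delta$, and let $z\in\mathbb S_N$. Suppose that $b\cdot z$ is an admissible integer, and that the distance from $z$ to $\mathbb Rb$ is $MB$ with $\varepsilon\le M\le2B^\delta$. Then $\mathbb S_N$ has an integer point within $\varepsilon B$ of $z$.*

*Proof.* We use the hyperplane setting, with $x_*$ from Definition 4. For each prime $p$, the reduction of $\Lambda$ is the full subspace $b^\perp\subset\mathbb F_p^n$.

For odd $p$, the dot product on this subspace has rank at least $n-2\ge3$. Fix a nondegenerate three-dimensional subspace of it. On each coset, completing the square turns $F=0$ into an equation "ternary form $=$ constant", which has at least $p^2-p$ nonsingular solutions. Hensel's lemma gives $\sigma_p\ge1-1/p$.

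For $p=2$, admissibility makes $y\mapsto x_*\cdot y$ nonzero on $\Lambda/2\Lambda$. The integer polynomial
$$F(4y)/8=F(0)/8+x_*\cdot y+2|y|^2$$
then has $2^{a(d-1)}$ zeros modulo $2^a$, whence $\sigma_2\ge8\cdot4^{-d}$. Since $\sigma_p=1+O(p^{-3/2})$ for $p\nmid2DN'$, we obtain $\mathfrak S\ge B^{-o(1)}$. By Lemma 3, the terms with $c=0$ contribute at least $B^{-\delta-o(1)}$.

Now let $c\ne0$ and $\eta=2\beta Mu-Bc/q$. Then
$$\frac{B|c|}{q\langle\beta\rangle}\le(1+2M)\Big(1+\frac{|\eta|}{\langle\beta\rangle}\Big).$$
The points of $\Lambda^*$ are $D^{-1/2}$-separated and $d=n-1$, so $\sum_{c\ne0}|c|^{-n}\ll D^{n/2}$. Taking $A=n$ in (1) and (3) gives
$$\sum_{c\ne0}|I_q(c)|\ll(M\sqrt D)^{n}\int\langle\beta\rangle^{-2}\Big(\frac{q\langle\beta\rangle/B}{1+q\langle\beta\rangle/B}\Big)^{n}d\beta\ll B^{2n\delta}\,\frac qB .$$
Multiply by $T_qq^{-3/2}$ and sum over $q\le B$ using (7). The terms with $c\ne0$ contribute
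$$O\big(B^{(2n+1)\delta-1/2+o(1)}\big)=O(B^{-1/4}).$$
Hence $\Sigma>0$. ∎

### 4.3 Points Away from Rational Axes

We now use the whole lattice. The next lemma supplies the saving needed in dimension five.

**Lemma 6.** *Let $n=5$ and $H=\lfloor B^{1/10}\rfloor$. Let $b,c\in\mathbb Z^5$ be linearly independent, with $|b|,|c|\le B^2$. For $B^{1/2}\le Z\le B$,*
$$\frac1H\sum_{j=1}^H\sum_{q\le Z}t_q(c+jb)\ll Z(\log B)^{-1/4}.$$

*Proof.* Put $c_j=c+jb$. Call a prime *bad* if it divides
$$2N|b|^2\big(|b|^2|c|^2-(b\cdot c)^2\big),$$
which is a positive integer of size $B^{O(1)}$, and *good* otherwise.

*Good primes.* For good $p$ and $p\nmid a$, Salié's evaluation of (6) (Iwaniec and Kowalski, 2004, Lemma 12.4) reads
$$t_p(ac_j)=\Big|\sum_{\nu^2\equiv N|c_j|^2\ (p)}\mathrm e(a\nu/p)\Big| .$$
Let $\mu_j(p)$ be its mean over $a\in\mathbb F_p^\times$. This mean is zero if $N|c_j|^2$ is a nonresidue. Otherwise the mean square is $1$ or $(2p-4)/(p-1)$, so $\mu_j(p)\le\sqrt2$.

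Modulo $p$, the polynomial $j\mapsto N|c_j|^2$ is quadratic with nonzero discriminant. It is therefore a nonresidue for $p/2+O(1)$ classes $j$, and
$$\frac1p\sum_{j\bmod p}\mu_j(p)\le\frac1{\sqrt2}+O\Big(\frac1p\Big).\tag{8}$$

*Factoring the modulus.* Let $y=B^{20/\log\log B}$ and write $q=grs$ as follows. The factor $g$ collects the prime powers $p^a\,\|\,q$ for which $p$ is bad or $a\ge2$. The remaining primes go into $r$ if $p\le y$, and into $s$ otherwise. Then $s$ has at most $\frac1{20}\log\log B$ prime factors, so (4) gives
$$t_q(c_j)\le(\log B)^{0.035}\;T_g\;t_r(\overline{gs}\,c_j).\tag{9}$$

We have $T_{p^a}\le a+1$ for good $p$, and $T_{p^a}\ll p^{a/2}$ for all $p$ by (5). Also $T_p\le2$ for every odd $p$, since for $p\mid N$ the sum in (6) is a Gauss sum or zero. Taking Euler products over all possible $g$,
$$\sum_g\frac{T_g}{g}\ll\prod_{p\text{ bad}}\Big(1+\frac{O(1)}p\Big)\ll(\log\log B)^{O(1)},\qquad\sum_g\frac{T_g}{g^{3/4}}\le B^{o(1)}.\tag{10}$$

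*Large $g$ or $r$.* By (10), the terms with $g>H$ total $O(ZH^{-1/4}B^{o(1)})$ for each $j$.

For $r>H$, use $T_r\le2^{\omega(r)}$, where $\omega$ counts prime factors, and put $\sigma=1000/\log y$. Since $p^\sigma=1+O(\log p/\log y)$ for $p\le y$,
$$\sum_{r>H}\frac{2^{\omega(r)}}r\le H^{-\sigma}\prod_{p\le y}(1+2p^{\sigma-1})\ll(\log B)^{-5}(\log y)^2 .$$
There are at most $Z/(gr)$ choices of $s$. By (9) and (10), these terms total $O(Z/\log B)$ for each $j$.

*The range $g,r\le H$.* Selberg's sieve (Shiu, 1980, Lemma 2) bounds the number of integers up to $X>r$ that lie in a given reduced class modulo $r$ and have no prime factor $\le y$ by
$$O\Big(\frac{X}{\varphi(r)\log y}+y^2\Big).$$
For $X=Z/(gr)$ we have $X/r\ge B^{1/5}$, so the first term dominates. Summing over the classes and using (4),
$$\sum_st_r(\overline{gs}\,c_j)\ll\frac{Z}{gr\log y}\prod_{p\mid r}\mu_j(p).$$
The product has period $r\le H$ in $j$. Its mean over $1\le j\le H$ is thus at most twice its mean over a period, and the latter factors over $p\mid r$. By (8)–(10), this range contributes
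$$\ll\frac{Z(\log B)^{0.035+o(1)}}{\log y}\prod_{p\le y}\Big(1+\frac{1}{\sqrt2\,p}+\frac{O(1)}{p^2}\Big)\ll Z(\log B)^{0.035+1/\sqrt2-1+o(1)} .$$
Since $0.035+1/\sqrt2-1<-1/4$, the lemma follows. ∎

For a unit vector $u$, let $c_\perp$ be the component of $c$ orthogonal to $u$, and define the norm
$$\|c\|_u=\max(|c|,\,B|c_\perp|).$$

**Proposition 7.** *Suppose that $\|c\|_u>B^\delta$ for every nonzero $c\in\mathbb Z^n$. Then $\mathbb S_N$ has an integer point within $\varepsilon B$ of $Ru$.*

*Proof.* Take $z=Ru$, so that $M=B$. The singular series for $n\ge5$ squares satisfies $\mathfrak S\gg1$ uniformly in $N$ (Vaughan, 1997, Ch. 2). By Lemma 3, it suffices to show that the terms with $c\ne0$ contribute $o(1/B)$.

*Step 1: the integrals.* Put $\xi=c/q$, $X=q+|c|$ and $Y=\max(q,\|c\|_u)$. We claim that
$$I_q(c)\ll B^{-1}(q/Y)^{n/2-1}(1+Y/B)^{-A}+(B+|c|)^{-A}.\tag{11}$$
The second argument of $\Phi$ is $\eta=B(2\beta u-\xi)$.

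Where $|2\beta u-\xi|>\langle\beta\rangle/2$, we have $|2\beta u-\xi|\gg\langle\beta\rangle+|\xi|$. Hence
$$(1+q\langle\beta\rangle/B)(1+|\eta|/\langle\beta\rangle)\gg B+|c|,$$
and (1) and (3) give the second term of (11).

Elsewhere $\langle\beta\rangle\asymp1+|\xi|=X/q$, and
$$|2\beta u-\xi|\asymp|2\beta-\xi\cdot u|+|c_\perp|/q.$$
Integrating in $\beta$ gives a bound
$$B^{-1}(q/X)^{n/2-1}(1+X/B)^{-A}(1+B|c_\perp|/X)^{-A-n}.$$
Since $1+B|c_\perp|/X\asymp Y/X$, this is dominated by the first term of (11).

The second term of (11) is negligible when summed over $q$ and $c$. Grouping the rest by the dyadic size of $Y$, it remains to prove that
$$\mathcal E:=\sum_{Y=1,2,4,\dots}Y^{1-n/2}(1+Y/B)^{-A}\sum_{q\le\min(Y,B)}q^{-1/2}\sum_{0<\|c\|_u\le Y}t_q(c)=o(1).$$

*Step 2: counting frequencies.* Let $\lambda_1\le\dots\le\lambda_n$ be the successive minima of $\mathbb Z^n$ for $\|\cdot\|_u$, and let $b$ attain $\lambda_1$. The coordinate vectors show that $\lambda_n\le B$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_n\asymp B^{n-1}$, so
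$$B^\delta<\lambda_1\ll B^{1-1/n}.$$

At most $2YB^{-\delta}$ nonzero multiples of $b$ have norm at most $Y$. Let $K(Y)$ be the set of $c\in\mathbb Z^n\setminus\mathbb Zb$ with $\|c\|_u\le Y$. It is empty for $Y<\lambda_2$. A ball of radius $Y$ contains $O(\prod_i(1+Y/\lambda_i))$ lattice points (Henk, 2002). Hence, for all $Y$,
$$\#K(Y)\ll\frac{Y^2}{\lambda_1\lambda_2}\prod_{i\ge3}\frac{B+Y}{\lambda_i}\ll\frac{Y^2}{B}(1+Y/B)^{n-2}.\tag{12}$$

By (7), $\sum_{q\le\min(Y,B)}q^{-1/2}T_q\ll Y^{1/2}B^{o(1)}$. The multiples of $b$ therefore add $O(B^{-\delta+o(1)})$ to $\mathcal E$. For each $Y$, the set $K(Y)$ adds
$$O\big(B^{-1+o(1)}Y^{(7-n)/2}(1+Y/B)^{n-2-A}\big).$$
If $n\ge6$, these terms sum to $O(B^{-1/2+o(1)})$ and the proof is complete. If $n=5$, they sum to $o(1)$ outside the range $B^{0.95}\le Y\le B^{1.05}$.

*Step 3: the remaining range for $n=5$.* Here $H\lambda_1\ll B^{0.9}$, so $H\lambda_1\le Y$. If $c\in K(Y)$ and $1\le j\le H$, then $c-jb\in K(2Y)$. Consequently
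$$\sum_{c\in K(Y)}t_q(c)\le\sum_{c\in K(2Y)}\frac1H\sum_{j=1}^Ht_q(c+jb).$$
Fix $c\in K(2Y)$. Use (7) for $q\le B^{1/2}$, and Lemma 6 on dyadic ranges of larger $q$. This gives
$$\sum_{q\le\min(Y,B)}q^{-1/2}\,\frac1H\sum_{j=1}^Ht_q(c+jb)\ll Y^{1/2}(\log B)^{-1/4}.$$
By (12), the remaining part of $\mathcal E$ is
$$\ll(\log B)^{-1/4}\sum_{Y=1,2,4,\dots}\frac YB\,(1+Y/B)^{3-A}\ll(\log B)^{-1/4}.\qquad∎$$

### 4.4 Proof of Theorem 2

*Arcs.* For orthonormal $u,v$, let
$$\gamma(s)=R\big(u\cos(s/B)+v\sin(s/B)\big).$$
The interval $|s|\le L/2$ parametrizes an arc of length $LB$ with midpoint $Ru$. If Proposition 7 applies to $u$, there is an integer point within $\varepsilon B$ of this midpoint.

Otherwise there is a primitive $b$ with $\|b\|_u\le B^\delta$ and $b\cdot u>0$. Set $L=4$ if $n=5$ and $|b|=1$, and $L=2\sqrt2$ in every other case. The distance from $Ru$ to $\mathbb Rb$ is $R|b_\perp|/|b|\le B^{1+\delta}$. For bounded $s$, the distance $M(s)B$ from $\gamma(s)$ to this axis thus satisfies $M(s)\le2B^\delta$.

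Consider the depth
$$\theta(s)=R-b\cdot\gamma(s)/|b|\ \ge0 .$$
For bounded $s$,
$$\theta''=1-\theta/R=1-o(1),\qquad M^2=\theta(2R-\theta)/R\ge\theta .$$
On $|s|\le L/2+\varepsilon$, the oscillation of $\theta$ is therefore at least
$$(1-o(1))\frac{(L/2+\varepsilon)^2}{2}\ge\frac{L^2}8+\varepsilon.$$
Its values cover a closed interval of length $L^2/8$ inside $[\varepsilon,\infty)$. The corresponding values of $b\cdot\gamma(s)$ cover an interval of length $|b|L^2/8$, which contains an admissible integer by Lemma 4. Proposition 5 applies at that point and gives an integer point within $2\varepsilon B$ of the arc $|s|\le L/2$. As $L\le L_n$ and $\varepsilon$ is arbitrary, the first assertion of (i) follows.

*Upper bound in (ii).* The argument above finds an integer point within $(\sqrt2+2\varepsilon)B$ of $Ru$, unless $n=5$ and $|b|=1$. In that case we may assume $b=e_1$, and we write $Ru=(z_1,z')$.

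If $|z'|\ge\sqrt2B$, direct $v$ along the meridian, away from the axis. Then $\theta(0)\ge1$ and $\theta'(0)=|z'|/B\ge\sqrt2$, so $\theta(\sqrt2)-\theta(0)\ge3-o(1)$. Lemma 4 and Proposition 5 apply at some $s\in[0,\sqrt2]$.

If $|z'|<\sqrt2B$, let $J=\lfloor R\rfloor$. Lagrange's theorem gives $x'\in\mathbb Z^4$ with $|x'|^2=N-J^2\le2B^2$. Over the signed permutations of $x'$, the mean of $(x'\cdot z')^2$ is $|x'|^2|z'|^2/4$. We may thus assume $x'\cdot z'\ge|x'||z'|/2$. Then
$$|x'-z'|\le\max(|x'|,|z'|)\le\sqrt2B,$$
while $|z_1-J|\le2$. So $(J,x')$ is the required point.

*Sharpness.* Take $N=J^2+2J$, so that $B\sim\sqrt J$. Every integer point of $\mathbb S_N$ has $|x_1|\le J$, and hence lies at distance at least $\sqrt{2J}$ from the first axis. Considering the pole $Re_1$ proves the lower bound in (ii). Arcs centered at the pole show that no constant below $2\sqrt2$ works in (i).

For $n=5$, take moreover $J=4^a$. A sum of four squares divisible by $8$ has only even terms. So the points with $|x_1|=J$ have $x'$ equal to $2^a$ times a signed permutation of $(1,1,0,0)$. They lie at distance at least $\sqrt J$ from the plane spanned by $e_1$ and $e_2$. All other integer points have $|x'|^2\ge4J-1$. For fixed $L<4$, the arc of length $LB$ in this plane, centered at the pole, stays a fixed positive multiple of $B$ away from all of them. ∎

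## 5 Convergence Analysis of Barrier MADS

Part (i) of the next lemma is the usual argument with refining directions (Audet and Dennis, 2006, §3). Once the poll points are known to be feasible, it needs no hypertangent vector.

**Lemma 8.** (i) *Suppose that $x^{[\ell]}\to\hat x$ along a subsequence and that $f$ is Lipschitz near $\hat x$. If the corresponding frames contain feasible points $x^{[\ell]}+t_\ell(v+o(1))$ with $0<t_\ell\to0$, then $f^\circ(\hat x;v)\ge0$.*

(ii) *Let $\mathcal D$ be the set of unit vectors pointing from a starting point $x_0$ to the other feasible points of its frames at the levels $\ell\ge\ell_0$. If some unit tangent vector $v$ at $x_0$ lies outside the closure of $\mathcal D$, then Algorithm 1 is not convergent.*

*Proof.* (i) The poll at $x^{[\ell]}$ fails, so the Lipschitz property gives
$$f(x^{[\ell]}+t_\ell v)-f(x^{[\ell]})\ge-o(t_\ell).$$

(ii) Let $f$ be the restriction to $\Omega$ of
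$$\phi(x)=-v\cdot(x-x_0)+C\operatorname{dist}(x-x_0,\mathbb Rv).$$
If $\phi(x)<0$, then $x-x_0$ makes an angle less than $\arctan(1/C)$ with $v$. For large $C$, every poll at $x_0$ therefore fails, and the run without search stays at $x_0$. On the other hand, $\phi(x+tv)=\phi(x)-t$ for all $x$, and $\Pi$ is smooth with $D\Pi(x_0)v=v$. Hence $f^\circ(x_0;v)=-1$. ∎

**Theorem 9.** *Let $\tau$ be a power of two. Algorithm 1 is convergent on $\mathcal{OB}(n)$ if and only if $n\ge5$ and $\sup_\ell\kappa_\ell=\infty$. For $n\ge5$, the same criterion holds for every integer $\tau\ge2$.*

*Proof.* Let $n\ge5$ and $\sup\kappa_\ell=\infty$. Choose levels along which $\kappa_\ell\to\infty$ and $x^{[\ell]}\to\hat x$. Let $v$ be a unit tangent vector at $\hat x$, and put $t_\ell=\alpha^p/2$. Apply Theorem 2(ii), with $N=\tau^{2\ell}$, to each column of
$$\Pi(x^{[\ell]}+t_\ell v)=x^{[\ell]}+t_\ell(v+o(1)).$$
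We obtain a feasible mesh point within $O(\sqrt{\alpha^m})=o(t_\ell)$ of this matrix. For large $\ell$ it belongs to the frame, by Proposition 1. Lemma 8(i) shows that $\hat x$ is Clarke stationary.

For necessity, start at the identity matrix. The columns of a feasible frame point $y$ satisfy
$$|y^{(i)}-e_i|^2=2(1-y^{(i)}_i)=2a_i\alpha^m,\qquad a_i\in\mathbb Z,\quad0\le a_i\le n\kappa_\ell^2/2.\tag{13}$$
The first column of the corresponding element of $\mathcal D$ has squared norm $a_1/\sum_ia_i$. If $(\kappa_\ell)$ is bounded, this ratio takes finitely many values. On unit tangent vectors, the same squared norm takes every value in $[0,1]$. So Lemma 8(ii) applies.

Finally, let $n\le4$ and let $\tau$ be a power of two. A sum of at most four squares divisible by $8$ has only even terms, so all feasible mesh points lie in $\frac12\mathcal Z$. Then $\mathcal D$ is finite. It contains no tangent vector, because $x_0\cdot(y-x_0)=-|y-x_0|^2/2$. Lemma 8(ii) applies again. ∎

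The obstruction (13) involves the relative step lengths of two columns. On one sphere it disappears.

**Theorem 10.** *Let $\tau\ge2$ be an integer.*

(i) *If $n\ge5$ and $\limsup\kappa_\ell>L_n$, then Algorithm 1 is convergent on $S^{n-1}$.*

(ii) *It is not convergent on $S^{n-1}$ if $\limsup\kappa_\ell<\sqrt2$, or if $n\le4$ and $\tau$ is a power of two.*

*Proof.* (i) Choose $\eta>0$ and levels along which $\kappa_\ell\ge L_n+2\eta$ and $x^{[\ell]}\to\hat x$. Let $v$ be a unit tangent vector at $\hat x$, and let $v_\ell\to v$ be unit tangent vectors at $x^{[\ell]}$. On the great circle leaving $x^{[\ell]}$ along $v_\ell$, take the arc between the arc lengths $\eta\sqrt{\alpha^m}$ and $(L_n+\eta)\sqrt{\alpha^m}$.

After dilation by $\tau^\ell$, this arc has length $L_nN^{1/4}$ with $N=\tau^{2\ell}$. Theorem 2(i) gives a feasible mesh point
$$x^{[\ell]}+s_\ell\sqrt{\alpha^m}\,(v+o(1)),\qquad\eta\le s_\ell\le L_n+\eta .$$
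For large $\ell$ it lies in the frame, and Lemma 8(i) applies.

(ii) Start at $e_1$. In the first case, choose $\ell_0$ so that $\kappa_\ell\le\kappa<\sqrt2$ for $\ell\ge\ell_0$. By (13), every element of $\mathcal D$ has maximum norm at most $\kappa/\sqrt2<1$. Lemma 8(ii) applies with $v=e_2$. The second case is handled as in Theorem 9. ∎

The two poll sizes of Audet and Dennis thus fall on opposite sides. With complete polling on $S^{n-1}$, $n\ge5$, the rule $\alpha^p=n\sqrt{\alpha^m}$ is convergent and the rule $\alpha^p=\sqrt{\alpha^m}$ is not.

## 6 Minimizing the Range-based ICA Contrast

Consider $T$ observations in $\mathbb R^n$ that do not lie in an affine hyperplane, and an integer $1\le h\le T/2$. For $x\in\mathbb R^n$, form the inner products of $x$ with the observations. Let $\varrho(x)$ be the mean of the $h$ largest minus the mean of the $h$ smallest. This function is convex, even, positively homogeneous and positive away from $0$, so it is a norm. The contrast in Selvan et al. (2013, Eq. 22) is
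$$f(X)=\sum_{i=1}^n\log\varrho(x^{(i)})-\log|\det X|,\tag{14}$$
where $x^{(i)}$ are the columns of $X$. Its nonsmooth part separates over the columns, so a bounded ratio $\kappa_\ell$ is enough.

**Theorem 11.** *Let $n\ge5$, let $\tau\ge2$ be an integer, and suppose that $\limsup\kappa_\ell>L_n$. Every run of Algorithm 1 for (14) on $\mathcal{OB}(n)$ has a Clarke stationary limit point.*

*Proof.* Choose levels and a limit $\hat X$ as in the proof of Theorem 10(i). The norm $\varrho$ is bounded below on $S^{n-1}$ and the values of $f$ do not increase. Hence $|\det X|$ is bounded away from zero along the run, and $f$ is Lipschitz near $\hat X$.

Apply the construction of Theorem 10(i) to one column, keeping the others fixed. It shows that $f^\circ(\hat X;V)\ge0$ for every tangent $V$ with a single nonzero column.

Near $\hat X$, the function $f=f\circ\Pi$ is the sum of a smooth function and logarithms of positive convex functions of single columns. It is therefore Clarke regular, and $f^\circ(\hat X;V)$ is additive over the columns of $V$. The inequality extends to all tangent $V$. ∎

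**Remark 1.** These theorems concern guarantees and make no claim of efficiency. With a constant $\kappa_\ell$, the number of points in a complete frame grows like a power of $1/\alpha^m$, and we give no fast way to list the feasible ones. The theorems do not cover polls limited to a few randomly generated directions. The cube of Selvan et al. (2013) has the practical advantage that every trial point is usable.

## 7 Conclusion

With complete polling, the extreme barrier can handle exact unit-norm constraints. For a mesh refined by a power of two, convergence on $\mathcal{OB}(n)$ for all Lipschitz objectives holds exactly when $n\ge5$ and $\alpha^p/\sqrt{\alpha^m}$ is unbounded. For $n\ge5$, a constant ratio above $L_n$ suffices on one sphere and for the range-based contrast. The underlying fact is that, in five or more variables, a cap of $\mathbb S_N$ without integer points has height at most $1+o(1)$.

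Two cases are not settled here. One is the single sphere with $n\ge5$ and $\sqrt2\le\limsup\kappa_\ell\le L_n$. The other is $n\le4$ with $\tau$ divisible by an odd prime, where we have only the necessary conditions on $\kappa_\ell$.
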